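# Fixed point iteration for block-oriented bilinear models with nearly linearly many data points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bilinear models in which a combination of $L$ known nonlinear features of the input passes through a filter with $M$ taps. The excitation is periodic and random with a known law. The features have finite memory, are persistently exciting, and satisfy moment and projection bounds. Even then, alternating least squares can have a wrong attracting fixed point in the limit of infinitely many data. We analyze an instrumental form of the iteration, which coincides with alternating least squares for white features. With high probability, it is a contraction on a data-dependent metric space containing the true parameter once the number of data points exceeds $M+L$ by a factor polynomial in logarithms and in the constants of the assumptions. When these constants are fixed, a Gaussian initial value for the shorter parameter vector reaches this space with $(M+L)^{1+o(1)}$ data points. The limit is exact without noise. The results apply to Hammerstein systems and to Wiener–Hammerstein systems represented exactly by a persistently exciting dictionary.

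*Keywords:* Bilinear models; Block-oriented systems; Fixed point; Contraction mapping; Instrumental variables; Finite-sample analysis

## 1. Introduction

Bilinear models arise whenever an unknown nonlinear block, expanded in known functions, is followed by an unknown linear filter. Hammerstein (NL) and Wiener–Hammerstein (LNL) systems are the standard examples. With $L$ functions and $M$ taps, such a cascade has $M+L-1$ free parameters, whereas its overparameterized linear regression has $ML$.

The usual identification method alternates between two least squares problems [2]. It can fail [3], and convergence was established for Hammerstein systems with i.i.d. inputs in [4,5]. Li, Wen and Zhang [1] state that their iteration for bilinear models is a contraction whose unique fixed point is the true parameter. Their result concerns the limit $N\to\infty$ of the number of data points. Like the two-stage method [6], it requires the overparameterized regressor to have full column rank, so that $N\ge ML$.

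Finite-sample results have since been obtained for other regressors. Under restricted isometry, alternating least squares converges from a spectral start [7], and isometry constants below $1/2$ exclude spurious rank-one minima [8]. For Gaussian regressors, random starts are treated in [9] and, with fresh data at each step, in [10]. The closest models are those of blind deconvolution. There, nearly linear sample sizes suffice for convex programming [11], projected alternating minimization [12], and gradient descent from a spectral [13] or random [14] start. These analyses use independent Gaussian features, whose Fourier coefficients are independent. Nonlinear functions of an input signal lack this property, and restricted isometry also fails when $N\ll ML$ (Section 4).

In this paper, we prove a finite-sample contraction and convergence theorem for non-Gaussian, temporally dependent features under periodic random excitation. The sample size is nearly linear in $M+L$ when the constants in Assumptions 1–3 are fixed, and the same data are used at every step. The conditioning of the excitation affects the sample size but is subject to no threshold. For white features the algorithm is ordinary alternating least squares. For coloured features, where that algorithm can fail, we use instruments computed from the known input law.

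Instrumental variables for Hammerstein systems go back to [15]. Our proof also borrows tree expansions of iterative algorithms [16,17] and the cumulant calculus of Fourier transforms [18]. Its main step turns these expansions into a norm in which the iteration contracts.

Section 2 gives the model, the algorithm and the convergence analysis. Section 3 applies them to block-oriented systems, Section 4 contains two examples, and Section 5 concludes.

## 2. Bilinear models and fixed point theory

### 2.1. Bilinear models

Time indices are taken modulo $N$. Let $z_0,\dots,z_{N-1}$ be i.i.d. variables generating the input, and let $\psi_t=\psi(z_t,\dots,z_{t-h})\in\mathbb R^L$ be the observed features. One steady-state period of the output is measured:

$$y_t=\phi^td+\sum_{j=0}^{M-1}b_j\psi_{t-j}'a+v_t. \tag{1}$$

This is the model $y_t=\phi^td+b'\Psi^ta+v_t$ of [1], with $\Psi^t$ having rows $\psi_{t-j}'$. In matrix form,

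$$Y=\mathcal Gd+A^ba+v=\mathcal Gd+A_ab+v,$$

where $A^b$ has rows $\sum_jb_j\psi_{t-j}'$ and $A_a$ has entries $\psi_{t-j}'a$. Put $n=M+L\le N$ and $m=\min(M,L)\ge2$.

For $\omega\in(2\pi/N)\mathbb Z_N$, write $\tilde g(\omega)=\sum_tg_te^{-i\omega t}$. The $r$ columns of $\mathcal G$ are an offset and possibly some sinusoids. Precisely, they span the real sequences whose frequencies lie in a symmetric set $\Omega_0\ni0$ of size $r$. Let $\Omega$ be the set of remaining frequencies and $\Pi$ the orthogonal projector onto them. Define

$$f_\omega=(e^{-i\omega j})_{j=0}^{M-1},\qquad R=I_M-\frac1N\sum_{\nu\in\Omega_0}f_{-\nu}f_\nu',\qquad S(\omega)=\sum_{|k|\le h}\mathbb E[\psi_k\psi_0']e^{-i\omega k}.$$

For $U\in\mathbb C^{L\times L}$ and a complex random variable $g$, let $P_Ug=\psi_0'U\,\mathbb E[\psi_0g]$. The following assumptions are to hold with one number $K\ge\max(2,h,r)$ and all $p\ge2$.

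**Assumption 1.** The noise is $v_t=\sigma w_t$ with $0\le\sigma\le K$. The $w_t$ are i.i.d. and independent of the input, with zero mean, unit variance and $\|w_0\|_{L^p}\le Kp$.

**Assumption 2.** The features satisfy $\mathbb E\psi_0=0$, $\mathbb E\psi_0\psi_0'=I_L$ and $\big\|\|\psi_0\|_2\big\|_{L^p}\le Kp\sqrt L$. Each $S(\omega)$ is known and invertible, and $\|P_U\|_{L^p\to L^p}\le Kp$ for $U=I_L$ and every $U=S(\omega)^{-1}$.

**Assumption 3.** The parameters satisfy $\|a\|_2=1$, $b'Rb=1$, $\|\psi_0'a\|_{L^p}\le Kp$ and $\max_\omega|\tilde b(\omega)|\le K$.

**Remark 1.** The normalizations in Assumption 3 only fix units and are not used by the algorithm. Assumption 2 gives $P_UP_{U_1}=P_{UU_1}$ and the persistent excitation bounds $(2K)^{-1}I\preceq S(\omega)\preceq3KI$. It is verified for standard features in Section 3. No rank condition is imposed on the $N\times ML$ regressor.

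### 2.2. Iterative identification algorithm

Define real instruments $\zeta_t$ by $\tilde\zeta(\omega)=S(\omega)^{-1}\tilde\psi(\omega)$. Form $Z^b$ and $Z_a$ from $\zeta$ as $A^b$ and $A_a$ are formed from $\psi$. The algorithm alternates the half-steps

$$\hat a=\big((Z^{\hat b})'\Pi A^{\hat b}\big)^{-1}(Z^{\hat b})'\Pi Y,\qquad \hat b=\big(Z_{\hat a}'\Pi A_{\hat a}\big)^{-1}Z_{\hat a}'\Pi Y. \tag{2}$$

If $S\equiv I$, then $\zeta=\psi$ and (2) is alternating least squares.

Denote either half-step by $\mathcal S$. Starting from $x_0$, let $x_{k+1}$ be any nonzero multiple of $\mathcal S(x_k)$. The estimate of $ba'$ is $\Theta(x_k)$, where $\Theta(\hat b)=\hat b\,\mathcal S(\hat b)'$ and $\Theta(\hat a)=\mathcal S(\hat a)\hat a'$. It does not depend on the scaling, and $\mathcal F=\mathcal S\circ\mathcal S$ acts on lines.

The vector $d$ is estimated separately by $\hat d=(\mathcal G'\mathcal G)^{-1}\mathcal G'Y$. Parseval's identity gives $N^{-1}\mathbb E\|\mathcal G(\hat d-d)\|_2^2\le4K^4/N$.

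**Theorem 2.1.** There are absolute constants $c_0,C$ with the following property. Let Assumptions 1–3 hold, let $0<\eta\le1/2$, and put

$$\Lambda=\frac{K\log N}{\eta},\qquad \rho=\Lambda^{c_0}\sqrt{\frac nN}.$$

Consider any one of three cases.

* **(a) Fixed start.** The vector $x_0\in\mathbb R^M$ is deterministic, with $\|x_0\|_2=1$, $\max_\omega|\tilde x_0(\omega)|\le K$ and $|x_0'b|\ge1/K$. Put $T=1$ and assume $N\ge n\Lambda^C$.
* **(b) Random start.** The vector $x_0$ is standard Gaussian in the smaller parameter space and independent of the data. Put $T=1+\lceil\sqrt{\log m/\log\Lambda}\rceil$ and assume $N\ge n\Lambda^{CT}$.
* **(c) Random start with correlation steps.** The vector $x_0$ is as in (b). In the first $T=1+\lceil\log m\rceil$ half-steps, the two inverted matrices in (2) are replaced by $I_L$ and $R$, respectively. Assume $N\ge n\Lambda^C$.

Then $\rho\le1/2$, and with probability at least $1-\eta$ all steps are well defined and the following hold.

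1. The map $\mathcal F$ is a contraction with constant $\rho^2$ on a complete, data-dependent metric space of lines in $\mathbb R^M$. This space contains the line of $b$ and the lines of all filter iterates $x_k$ with $k\ge T$.
2. The unique fixed point in this space yields an estimate $\Theta_\infty$ with

$$\|\Theta(x_k)-\Theta_\infty\|_F\le4\rho^{k-T}\quad(k\ge T),\qquad \|\Theta_\infty-ba'\|_F\le\sigma\rho. \tag{3}$$

**Remark 2.** In case (b), $\Lambda^{T}\le\Lambda^2\exp\sqrt{\log m\log\Lambda}$. Hence $N=n^{1+o(1)}$ suffices when $K/\eta=n^{o(1)}$. For $\sigma=0$ the recovery is exact at finite $N$.

The rest of this section proves the theorem. The letter $c$ denotes absolute constants that may vary but do not depend on $C$, which is chosen last. In particular, $N$ may be assumed large, with $rM/N\le1/4$, so that $\frac34I\preceq R\preceq I$. Set

$$\theta=\sqrt{n/N},\quad J=\lceil5\log_2N\rceil,\quad q=8J(3J+1),\quad D=Kq,\quad \tau=D^{16}\theta,\quad \varepsilon=8K\tau.$$

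Then $\varepsilon\le\Lambda^c\theta$. We choose $c_0$ so that $40\varepsilon\le\rho$, and take $C$ large enough that $\varepsilon\le10^{-3}$ and $\rho\le1/2$.

### 2.3. A moment bound

Give $\mathbb R^M$ the inner product $\langle\beta,\beta_1\rangle=\beta'R\beta_1$ and $\mathbb R^L$ the Euclidean one. Both norms, and the associated operator norms, are written $\|\cdot\|$. Consider

$$\begin{aligned}Q(\beta,\alpha;\beta_1,\alpha_1)&=N^{-1}(Z^\beta\alpha)'\Pi A^{\beta_1}\alpha_1\\&=N^{-2}\sum_{\omega\in\Omega}\big[\tilde\beta(\omega)\,\alpha'S(\omega)^{-1}\tilde\psi(\omega)\big]\big[\tilde\beta_1(-\omega)\,\tilde\psi(-\omega)'\alpha_1\big].\end{aligned} \tag{4}$$

Since $\mathbb E\tilde\psi(\omega)\tilde\psi(-\omega)'=NS(\omega)$, we have $\mathbb EQ=\langle\beta,\beta_1\rangle\langle\alpha,\alpha_1\rangle$. We also allow the symbol $\alpha_1=w$, meaning that $\psi_t'\alpha_1$ is replaced by $w_t$. In that case $\mathbb EQ=0$. Put $\Delta=Q-\mathbb EQ$.

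A *vertex* is a copy of $\Delta$. It has two *arms*, corresponding to the brackets in (4), and each arm has a $b$-slot and an $a$-slot. An *edge* joins two slots of the same type and denotes contraction over an orthonormal basis. A *forest* is an acyclic arrangement of vertices and edges whose remaining slots contain vectors or the symbol $w$, called *leaves*. We identify a forest with its value, which is the product of the values of its trees. The sizes of leaves are

$$[\beta]=\max_\omega|\tilde\beta(\omega)|,\qquad[\alpha]=\|\psi_0'\alpha\|_{L^q},\qquad[w]=\|w_0\|_{L^q}.$$

**Lemma 2.2.** A forest $F$ with $V\le q/4$ vertices and deterministic leaves satisfies

$$|\mathbb EF|\le(D^{12}\theta)^V\prod[\text{leaf}].$$

If it consists of two trees, their covariance satisfies the same bound with an additional factor $1/n$.

**Proof.** Let $F$ have $\kappa_0$ trees, $E_a$ edges of type $a$ and $E_b$ edges of type $b$. Thus $E_a+E_b=V-\kappa_0$.

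*Step 1: cumulants.* Insert (4) and write each Fourier transform of the data as a sum over time. The moment–cumulant formula expresses $\mathbb EF$ as a sum over partitions $\pi$ of the $2V$ arms. There are at most $D^{2V}$ partitions. Singleton blocks vanish. By inclusion–exclusion, the centring in $\Delta$ removes exactly those partitions having a block that consists of the two arms of one vertex.

Fix a remaining partition. Let $\Gamma$ be the multigraph whose nodes are the blocks, with one link for each vertex of $F$, joining the blocks of its two arms. Every component of $\Gamma$ has at least two links. Hence the number $\kappa_1$ of components is at most $V/2$.

By finite memory, the cumulant of a block $B$ vanishes unless all its times are within $|B|h$ of the first one. Over all blocks, this leaves at most $(2D)^{2V}$ choices of relative times. By stationarity, summing over the first time of a block gives $N$ if the frequencies of its arms sum to zero, and gives zero otherwise.

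The vertex frequencies therefore form a circulation on $\Gamma$. There are $N^{V-|\pi|+\kappa_1}$ circulations. For fixed relative times, the contribution of $\pi$ is thus $N^{\kappa_1-V}$ times an average over a uniform circulation, with the indicator that all frequencies lie in $\Omega$.

A circulation vanishes on a bridge, and $0\notin\Omega$. So we may assume that $\Gamma$ has no bridge. Every link then lies on a cycle, and its frequency is uniformly distributed. Frequencies in different components are independent.

Join the components of $\Gamma$ by the $b$-edges, obtaining $\kappa_2$ classes. Join these classes by the $a$-edges, obtaining $\kappa_3\le\kappa_0$ groups.

*Step 2: the $a$-slots.* Fix the frequencies and relative times, and expand each cumulant into products of moments. The absolute coefficients sum to at most $\prod_B|B|^{|B|}\le D^{2V}$.

Each resulting term is an expectation with an independent copy of the process for every sub-block. An $a$-edge contributes $\psi_s'UU_1'\psi_t$, evaluated on the copies at its two ends. Each of $U,U_1$ is the identity or, on an instrument arm, an inverse spectral matrix. Note that $S(\omega)'=S(-\omega)$.

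Let $\ell$ be the cycle rank of the graph formed by the sub-blocks and the $a$-edges. Identifying nodes cannot decrease cycle rank, so

$$\ell\le E_a-\kappa_2+\kappa_3.$$

Cut $\ell$ edges so that no cycle remains, using

$$\psi_s'UU_1'\psi_t=L\,\mathbb E_\gamma(\psi_s'U\gamma)(\psi_t'U_1\gamma),\qquad\gamma\sim\mathcal N(0,I_L/L),$$

with independent $\gamma$ for different edges. Each cut creates two leaves, and $\mathbb E_\gamma[\gamma]^2\le qD^2\le D^3$.

Integrate each remaining tree towards a root. Integrating across an edge applies $P_{UU_1'}$, up to time shifts. A branch without leaves vanishes because $P_U1=0$. Estimate a branch with $k$ leaves in $L^{q/k}$, which is permitted because $k\le2V\le q/2$.

Hölder's inequality and Assumption 2 give a factor of at most $D$ for each uncut edge and a further factor $D$ for each instrument arm. At leaves we use $\psi_0'U\alpha=P_U(\psi_0'\alpha)$. Uniformly in the frequencies, the contracted cumulants are therefore bounded by

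$$D^{6V}L^{E_a-\kappa_2+\kappa_3}\prod_{a\text{-slots}}[\text{leaf}]. \tag{5}$$

*Step 3: the $b$-slots.* A $b$-edge between arms of frequencies $\omega,\nu$ contributes $k(\omega,\nu)=f_\omega'R^{-1}f_\nu$. Let $\Phi(\omega)=\min(M,\pi/|\omega|)$, where $|\omega|$ is the distance to $2\pi\mathbb Z$. Then

$$|f_\omega'f_\nu|\le\Phi(\omega+\nu),\qquad\Phi(\omega)\Phi(\nu)\le2M\Phi(\omega+\nu),\qquad\frac1N\sum_\omega\Phi(\omega)\le3\log N.$$

The Neumann series of $R^{-1}$ gives

$$|k(\omega,\nu)|\le\sum_{j\ge0}(2rM/N)^j\,\Phi(\omega+\nu)\le2\Phi(\omega+\nu). \tag{6}$$

Choose a spanning forest of $\kappa_1-\kappa_2$ $b$-edges on the components of $\Gamma$. Bound every other $b$-edge by $2M$, bound every $b$-leaf by its size, and drop the indicator. Now average over terminal components of the spanning forest, one at a time. By Step 1, each averaging contributes at most $6\log N\le6D$. The average of the absolute $b$-factors is thus at most

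$$(6D)^VM^{E_b-\kappa_1+\kappa_2}\prod_{b\text{-slots}}[\text{leaf}]. \tag{7}$$

*Step 4: counting.* The dimension factors multiply to at most

$$N^{\kappa_1-V}n^{E_a+E_b-\kappa_1+\kappa_3}=(n/N)^{V-\kappa_1}n^{\kappa_3-\kappa_0}\le\theta^Vn^{\kappa_3-\kappa_0}.$$

The other constants total $(24D^{11})^V\le D^{12V}$. This proves the first claim. In the covariance of two trees, only partitions linking them remain. For those, $\kappa_0=2$ and $\kappa_3=1$. ∎

### 2.4. Construction of the metric

Write $\xi=x_0$. In cases (b) and (c), rescale it so that $\xi\sim\mathcal N(0,I_m/(mq))$. For a vector $x$ in either parameter space, let $x^\star\in\{a,b\}$ be the true vector of that space.

The bilinear form $\Delta(\cdot,\cdot;b,a)+\sigma\Delta(\cdot,\cdot;\delta,w)$, where $\delta=(1,0,\dots,0)'$, defines two mutually adjoint maps between the parameter spaces. Denote both by $E$, and denote their noise parts by $E_v$. Put

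$$Gx=\langle x,x^\star\rangle y^\star+Ex,$$

where $y^\star$ is the true vector of the other space. Let $\Delta_xy=\Delta(x,\cdot;x,y)$ for a filter $x$, and $\Delta_xy=\Delta(\cdot,x;y,x)$ for a coefficient vector $x$. Then (2) says that $y=\|x\|^2\mathcal S(x)$ solves

$$(I+W_x)y=Gx,\qquad W_x=\Delta_x/\|x\|^2. \tag{8}$$

Below, $\Delta[x,y,u]$ denotes the vector obtained by filling any three slots of $\Delta$.

**Lemma 2.3.** With probability at least $1-1/N$, both parameter spaces carry norms $\|\cdot\|\le|\cdot|\le|\cdot|_o$ with the following properties.

1. $|a|=|b|=1$ and $|\xi|_o\le1$.
2. $|\Delta[x,y,u]|\le\varepsilon|x||y||u|$ and $|Ex|\le\varepsilon|x|$. Both inequalities also hold with $|\cdot|_o$ throughout.
3. $|E_vx|\le\sigma\varepsilon|x|$ and $\|\Delta_x\|\le\varepsilon|x|^2$.
4. In cases (b) and (c), $|\langle x,x^\star\rangle|\le m^{-1/2}|x|_o$.

**Proof.** Call $a,b,\delta,w,\xi$ the basic leaves. The deterministic ones have size at most $D$. For Gaussian $\xi$ we have $\mathbb E[\xi]^q\le D^q$. In $\mathbb R^L$ this follows from Assumption 2, and in $\mathbb R^M$ it follows by summing over the $N$ frequencies. A forest has at most $4V$ leaves, so Lemma 2.2 gives $|\mathbb EF|\le\tau^V$ for basic leaves.

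Let $F$ be a tree with basic leaves, $V\le3J+1$ vertices, and one or two slots left open.

* With one open slot, $\|F\|^{2J}$ is a forest, so $\mathbb E\|F\|^{2J}\le\tau^{2JV}$.
* With two open slots, $\operatorname{tr}(FF^*)^J$ is a sum of at most $n$ trees with two additional basis leaves. Each such leaf has size at most $D\sqrt n$, so $\mathbb E\|F\|^{2J}\le n^2\tau^{2JV}$.

Likewise, the Hilbert–Schmidt norm of the four-linear form satisfies $\mathbb E\|\Delta\|_{HS}^2\le n^8\tau^2$. There are at most $c^V$ trees with $V$ vertices, and $4^{-J}\le N^{-10}$. By Markov's inequality and a Gaussian tail bound, outside an event of probability $cN^{-2}$,

$$\|F\|\le(2\tau)^V\ \text{for all these trees},\qquad\|\Delta\|_{HS}\le N^5\tau,\qquad\|\xi\|\le1. \tag{9}$$

Define *atoms* of three kinds:

* the vectors $a,b,\delta,\xi$;
* the vectors $(4\tau)^{-V}F$, where $F$ has basic leaves, one open slot and $V\le J$ vertices;
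* all vectors of norm at most $N^{-5}$, called *small* atoms.

The *odd* atoms are $\xi$, the tree atoms with an odd number of leaves $\xi$, and the small atoms. In each space, let the unit balls of $|\cdot|$ and $|\cdot|_o$ be the absolutely convex hulls of all atoms and of the odd atoms, respectively. Every atom has norm at most one. This gives the ordering of the norms and property 1.

Insert three atoms into $\Delta$ and divide by $4\tau$. The result is again an atom:

* If none is small, it is $(4\tau)^{-V}F$ with $V\le3J+1$. When $V>J$, its norm is at most $2^{-J}\le N^{-5}$.
* If exactly one is small, it is small by the bound in (9) for two open slots.
* If at least two are small, it is small by the Hilbert–Schmidt bound.

Three odd atoms give an odd atom. The same argument applies to one atom together with the pair $(b,a)$ or $(\delta,w)$, and it preserves oddness. Inserting only two atoms gives an operator of norm at most $4\tau$, again by (9). Multilinearity and $4\tau(1+\sigma)\le\varepsilon$ now prove properties 2 and 3.

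For property 4 we use the Maurey–Pisier inequality [19]. For a polynomial $g$ of a standard Gaussian vector and $p\ge2$, it gives

$$\|g-\mathbb Eg\|_{L^p}\le\tfrac\pi2\sqrt p\,\big\|\|\nabla g\|_2\big\|_{L^p}.$$

Let $F$ be an odd tree with one open slot and $V\le J$. Given the data, $g=\langle F,F^\star\rangle$ is odd in $\xi$ and so has mean zero. Its gradient in $\xi$ is a sum of at most $4V$ trees with one open slot, multiplied by $R\preceq I$ if $\xi$ is a filter. Hence

$$\|g\|_{L^{2J}}\le\frac\pi2\sqrt{\frac{2J}{mq}}\;4V\tau^V\le\frac{V\tau^V}{\sqrt m}.$$

Therefore $|g|\le(4\tau)^Vm^{-1/2}$ except with probability $4^{-JV}$. Also $|\langle\xi,\xi^\star\rangle|\le m^{-1/2}$ except with probability $2e^{-q/2}$. A union bound proves property 4 on all odd atoms, and hence everywhere. ∎

### 2.5. Contraction

We work on the event of Lemma 2.3. In each parameter space define

$$X=\{x:\langle x,x^\star\rangle=1,\ |x-x^\star|\le1\},$$

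with the metric $|x-x_1|$. This space is complete, and we identify its points with the lines they span. Normalizing directly shows that

$$|y-sy^\star|\le|s|/3,\quad s\ne0\quad\Longrightarrow\quad\text{the line of }y\text{ belongs to }X. \tag{10}$$

**Lemma 2.4.** Each half-step maps one space $X$ into the other with Lipschitz constant $40\varepsilon$. If the line of $x_T$ belongs to $X$, then both conclusions of Theorem 2.1 hold.

**Proof.** For $x,x_1\in X$, we have $1\le\|x\|\le|x|\le2$, and likewise for $x_1$. In the operator norm induced by $|\cdot|$,

$$|W_x|\le4\varepsilon,\qquad|W_x-W_{x_1}|\le12\varepsilon|x-x_1|.$$

Thus (8) is uniquely solvable, and its solutions satisfy

$$|y|\le1.1,\qquad|y-y^\star|\le7\varepsilon,\qquad|y-y_1|\le15\varepsilon|x-x_1|.$$

The normalization $y\mapsto y/\langle y,y^\star\rangle$ is $2.5$-Lipschitz on the set where $|y|\le1.1$ and $\langle y,y^\star\rangle\ge0.9$. This proves the first assertion. Banach's theorem then gives a unique pair $\beta_\infty,\alpha_\infty$ in the two spaces $X$ whose lines are exchanged by $\mathcal S$.

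Write $\mathcal S(\beta_\infty)=\lambda\alpha_\infty$ and $\mathcal S(\alpha_\infty)=\lambda_1\beta_\infty$. Test the two equations in (2) against $\alpha_\infty$ and $\beta_\infty$, respectively. Both scalars, multiplied by $Q(\beta_\infty,\alpha_\infty;\beta_\infty,\alpha_\infty)$, equal $\langle\alpha_\infty,G\beta_\infty\rangle\ge1-4\varepsilon$. Hence $\lambda=\lambda_1$, and the two half-steps have the same limit $\Theta_\infty$.

The map $x\mapsto x/\|x\|^2$ is $1$-Lipschitz on $\|x\|\ge1$. It follows that $\|\Theta(x)-\Theta(x_1)\|_F\le2|x-x_1|$ on $X$. Since $X$ has diameter at most two, the first bound in (3) follows.

At $x=x^\star$, equation (8) gives $y-y^\star=(I+W_{x^\star})^{-1}E_vx^\star$, so $|y-y^\star|\le2\sigma\varepsilon$. The larger distance $u$ of $\beta_\infty,\alpha_\infty$ from the true vectors therefore satisfies $u\le40\varepsilon u+5\sigma\varepsilon$. Thus $u\le6\sigma\varepsilon$ and $\|\Theta_\infty-ba'\|_F\le15\sigma\varepsilon\le\sigma\rho$. ∎

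### 2.6. Convergence from the initial value

The next lemma keeps the early iterates from becoming too small in comparison with their norms $|\cdot|_o$.

**Lemma 2.5.** In cases (b) and (c), there is $H=\Lambda^c\ge4$ such that, with probability at least $1-\eta/2$,

$$|\langle\xi,\xi^\star\rangle|\ge\frac1{H\sqrt m},\qquad\|\xi\|\ge\frac1H,\qquad\|G\xi\|\ge\frac{3\varepsilon}H. \tag{11}$$

**Proof.** We first show that $\|G\|_{HS}^2\ge m\theta^2\Lambda^{-c}$ with probability at least $1-\eta/4$. On the event of Lemma 2.3, $\|G\|_{HS}\ge\langle a,Gb\rangle\ge1/2$, and so $\|E\|_{HS}\le3\|G\|_{HS}$. If $ML\le N$, the claim follows from $m\theta^2\le2$.

Suppose $ML>N$. Then $n>\sqrt N$ and $m>N/n\ge\Lambda^C$. The cumulant expansion of $\mathbb E\|E\|_{HS}^2$ has three terms.

* Pairing the two instrument arms gives
$$N^{-2}\sum_{\omega\in\Omega}k(\omega,-\omega)\operatorname{tr}S(\omega)^{-1}\big(|\tilde b(\omega)|^2a'S(\omega)a+\sigma^2\big)\ge\frac{ML}{6K^2N}.$$
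* The crossed pairing gives $N^{-2}\sum_{\omega\in\Omega}k(\omega,\omega)\tilde b(-\omega)^2$, of modulus at most $2M/N$.
* The fourth cumulant is at most $\Lambda^cLN^{-3}\sum_{\omega,\nu}|k(\omega,\nu)|\le\Lambda^cL/N$ in modulus. Here we use (6) and Step 2 of Lemma 2.2 with cycle rank at most one.

Consequently $\mathbb E\|E\|_{HS}^2\ge m\theta^2\Lambda^{-c}$.

The variable $\Xi=mq\,\mathbb E_\xi\|E\xi\|^2$ lies between $\frac34\|E\|_{HS}^2$ and $\|E\|_{HS}^2$. Moreover, $\|E\xi\|^2$ is a combination of four trees with two vertices each, of total weight $(1+\sigma)^2$. Jensen's inequality and the covariance bound of Lemma 2.2 give $\operatorname{Var}\Xi\le(mq)^2\varepsilon^4/n$. By Chebyshev's inequality, $\Xi\ge\frac12\mathbb E\Xi$ except with probability $\Lambda^c/\sqrt N$. This proves the claim.

Every nonzero centred Gaussian vector $g$ satisfies

$$\mathbb P(\|g\|^2\le t\,\mathbb E\|g\|^2)\le\sqrt{et}.$$

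This follows from $\mathbb Ee^{-\lambda\|g\|^2}\le(1+2\lambda\mathbb E\|g\|^2)^{-1/2}$ with $\lambda=(2t\mathbb E\|g\|^2)^{-1}$. Apply it, given the data, to $\langle\xi,\xi^\star\rangle$, $\xi$ and $G\xi$, taking $\sqrt{et}=\eta/12$. Their mean squares are at least $3/(4mq)$, $3/(4q)$ and $3\|G\|_{HS}^2/(4mq)$. Since $\varepsilon\le\Lambda^c\theta$, we obtain (11). ∎

**Proof of Theorem 2.1.** By Lemma 2.4, it remains to show that the line of $x_T$ belongs to $X$. Put $s=\langle\xi,\xi^\star\rangle$.

*Case (a).* For large $C$ we have $|s|\ge1/(2K)$ and $|W_\xi|\le4\varepsilon/3$. Equation (8) gives $|y-sa|\le4\varepsilon\le|s|/3$, so (10) applies.

*Case (b).* Work also on the event (11). Put $\chi=H^{T+1}$ and $\mu=\varepsilon\chi^2$. We have $\varepsilon\le\Lambda^{c-CT/2}$ and $T(T-1)\log\Lambda\ge\log m$. For large $C$, these imply

$$\mu T\le10^{-3},\qquad(2\varepsilon)^T\le\frac{\Lambda^{-T(T-1)}}{12H}\le\frac{|s|}{12}. \tag{12}$$

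Scale the iterates so that $(I+W_k)x_{k+1}=Gx_k$, where $W_k=W_{x_k}$. Let $s_k=\langle x_k,x_k^\star\rangle$ and $\lambda_k=\|Gx_k\|/\|x_k\|$. Note that $\lambda_0\ge3\varepsilon/H$. We prove by induction, for $k\le T$, that $x_k=o_k+e_k$ with

$$|o_k|_o\le(2\varepsilon)^k,\qquad|e_k|\le2|s|,\qquad|s_k-s|\le14\mu k|s|, \tag{13}$$

$$\|x_k\|\ge H^{-1}(2\varepsilon/H)^k,\qquad\lambda_k\ge(1-8\mu k)\lambda_0. \tag{14}$$

For $k=0$, take $o_0=\xi$ and $e_0=0$.

Assume (13) and (14) for some $k<T$. Since $\|x_k\|\ge|s_k|\ge|s|/2$, both $(2\varepsilon)^k$ and $|e_k|$ are at most $\chi\|x_k\|$. Lemma 2.3 gives $|W_k|\le4\mu$ and $\|W_k\|\le4\mu$, so the next step is well defined.

Put $W_k^o=\Delta_{o_k}/\|x_k\|^2$, for which $|W_k^o|_o\le\mu$. Define

$$o_{k+1}=(I+W_k^o)^{-1}Eo_k,\qquad e_{k+1}=x_{k+1}-o_{k+1}.$$

Then $|o_{k+1}|_o\le(2\varepsilon)^{k+1}$, and

$$(I+W_k)e_{k+1}=s_kx_{k+1}^\star+Ee_k-(W_k-W_k^o)o_{k+1}.$$

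The last term has norm at most

$$\frac{\varepsilon|e_k|(2|o_k|+|e_k|)}{\|x_k\|^2}\,(2\varepsilon)^{k+1}\le6\varepsilon\mu|e_k|\le\varepsilon|e_k|.$$

It follows that $|e_{k+1}|\le2|s|$ and

$$|e_{k+1}-s_kx_{k+1}^\star|\le(8\mu+4\varepsilon)|s|\le12\mu|s|. \tag{15}$$

By property 4 and (11), the odd part contributes at most $2\varepsilon m^{-1/2}\le2\mu|s|$ to $s_{k+1}$. This proves (13) for $k+1$.

The two maps $G$ are mutually adjoint, so

$$\|Gx_{k+1}\|\,\|x_k\|\ge\langle x_{k+1},Gx_k\rangle\ge(1-4\mu)\|x_{k+1}\|^2.$$

Also $\|x_{k+1}\|\ge\lambda_k\|x_k\|/(1+4\mu)$. Hence $\lambda_{k+1}\ge(1-8\mu)\lambda_k$ and $\|x_{k+1}\|\ge\frac23\lambda_0\|x_k\|$. This proves (14) for $k+1$.

Finally, (12), (13) and (15) give $|x_T-s_{T-1}x_T^\star|\le|s|/6\le|s_{T-1}|/3$. Now apply (10).

*Case (c).* Here $x_{k+1}=Gx_k$ for $k<T$, up to scale. Take $\mu=\varepsilon H$. For large $C$, we have $\mu T\le10^{-3}$ and $(2\varepsilon)^T\le e^{-(T-1)}/(12H)\le|s|/12$. The proofs of (13) and (15) apply with $W_k=W_k^o=0$, and (14) is not needed. We conclude as in case (b).

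In each case the total failure probability is at most $1/N+\eta/2\le\eta$. ∎

## 3. Application to block-oriented systems

### 3.1. Hammerstein systems

Let the input $u_t$ be a function of $(z_t,\dots,z_{t-h})$ that is uniform on $[0,1]$. Let $\psi_t=\psi(u_t)$, where $\psi$ is an orthonormal basis of one of the following spaces:

* the centred step functions on $L+1$ equal cells;
* the centred trigonometric polynomials of degree at most $L/2$, for even $L$.

In both cases $\|\psi(u)\|_2^2=L$. The Lebesgue constant $\mathcal L=\sup_u\int_0^1|\psi(u)'\psi(u_1)|\,du_1$ is at most $2$ in the first case and $c\log L$ in the second.

**Proposition 3.1.** For i.i.d. input, $S\equiv I$ and Assumption 2 holds with constant $\mathcal L$. For coloured input, suppose that $S$ is known, that $S(\omega)\succeq I/K_0$, and that $(u_0,u_k)$ has a density bounded by $K_0$ for $0<|k|\le h$. Then Assumption 2 holds with constant $\mathcal L(1+2hK_0^2)$.

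**Proof.** Conditioning on $u_0$ and applying the Schur test gives $\|P_I\|_{L^p\to L^p}\le\mathcal L$. For $g=\psi_0'\alpha$,

$$P_{S-I}\,g=\sum_{0<|k|\le h}e^{-i\omega k}P_I\,\mathbb E[\psi_{-k}'\alpha\mid u_0].$$

Each conditional expectation is bounded by $K_0\|g\|_{L^2}$. Now use $P_{S^{-1}}=P_I-P_{S-I}P_{S^{-1}}$ and $\|P_{S^{-1}}\|_{L^2\to L^2}\le K_0$. ∎

Thus $K=O(\log L)$ whenever $h$, $r$, $K_0$ and the constants in Assumptions 1 and 3 are bounded. For an i.i.d. input period, Theorem 2.1(b) then shows that ordinary alternating least squares identifies the system from a random start with $(M+L)^{1+o(1)}$ data points.

### 3.2. LNL systems

Consider an LNL system with an i.i.d. input period:

$$y_t=d+\sum_{j=0}^{M-1}b_j\,f\Big(\sum_{k=0}^hg_ku_{t-j-k}\Big)+v_t.$$

In the spirit of the kernel machine representation of [1], suppose that $f(\sum_kg_ku_{t-k})$ lies in the span of the constant and $L$ known bounded functions of the input window. Suppose also that these functions, once centred, have a positive definite spectral density at every frequency. Orthonormalizing them gives the model (1).

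By boundedness and continuity, there is a $K_0$ depending only on the dictionary and the input law such that

$$\|\psi_0'\alpha\|_{L^p}\le K_0\sqrt p\,\|\alpha\|_2\quad(\alpha\in\mathbb C^L),\qquad S(\omega)\succeq I/K_0.$$

Bessel's inequality gives $\|P_Ug\|_{L^p}\le K_0\sqrt p\,\|U\|\,\|g\|_{L^2}$. So Assumption 2 holds with constant $cK_0^2$.

Under Assumptions 1 and 3, Theorem 2.1 therefore identifies the output filter and the composite of the first two blocks, up to scale and offset. This holds for every finite condition number of $S$. The sample size is nearly linear in $L$ as well as $M$ for dictionaries with $K_0=L^{o(1)}$.

## 4. Examples

**Example 1 (least squares can fail for coloured features).** Let $M=L=2$, and let $z_t^1,z_t^2$ be independent random signs. Take

$$\psi_t=\frac1{\sqrt{33}}\big(2z_t^1+5z_{t-1}^1+2z_{t-2}^1,\ \ 2z_t^2-5z_{t-1}^2+2z_{t-2}^2\big)'.$$

Then $S(\omega)\succeq I/33$, so the limiting overparameterized Gram matrix is positive definite. The two features have lag-one correlations $\varrho_1=-\varrho_2=\varrho=20/33$. Up to scale, let $b=(1,0)'$ and $a=(1,1)'$.

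As $N\to\infty$, alternating least squares maps $\hat b=(t,1)'$ to

$$\hat a_l=\frac{t+\varrho_l}{1+t^2+2\varrho_lt},\qquad\hat b^+=\Bigg(\sum_l\hat a_l^2\begin{bmatrix}1&\varrho_l\\\varrho_l&1\end{bmatrix}\Bigg)^{-1}\sum_l\hat a_l\begin{bmatrix}1\\\varrho_l\end{bmatrix}.$$

Expanding at $t=0$, the ratio of the entries of $\hat b^+$ is

$$t^+=\frac{(1-2\varrho^2)^2}{\varrho^2}\,t+O(t^2)=\Big(\frac{289}{660}\Big)^2t+O(t^2).$$

Hence the wrong filter $(0,1)'$ is an attracting fixed point. The rank condition of [1] alone therefore cannot make alternating least squares a global contraction. Theorem 2.1 applies to this example, with the iteration (2).

**Example 2 (restricted isometry fails).** Let $S\equiv I$ and fix $\omega\in\Omega$. There are real Euclidean unit vectors $\beta,\alpha$ with $|\tilde\beta(\omega)|^2\ge M/2$ and $|\tilde\psi(\omega)'\alpha|^2\ge\|\tilde\psi(\omega)\|_2^2/2$. By (4),

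$$\mathbb E\max_{\|\beta\|_2=\|\alpha\|_2=1}\frac1N\|\Pi A^\beta\alpha\|_2^2\ge\frac{ML}{4N}.$$

For each fixed pair, the expectation is at most one. Thus the expected isometry constant is unbounded when $N\ll ML$, even on rank-one matrices. This is why the metric in Section 2.4 is built from the data.

## 5. Conclusion

Under Assumptions 1–3, the iteration (2) is a contraction near the true parameter with a number of data points nearly linear in $M+L$. It converges from the three kinds of initial value in Theorem 2.1, with no rank condition on the overparameterized regressor and no threshold on the conditioning.

The theorem concerns the convolutional model (1) with periodic excitation. It does not cover arbitrary matrices $\Psi^t$ or regressors $\phi^t$, and coloured features require a known spectrum. The exponents of $K$ and $\log N$ have not been optimized. We have not determined whether a polylogarithmic factor suffices for a random start without correlation steps.
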